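# A Sharp Loss Threshold for Hard Retrieval in Next-Token Prediction with Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Huang, Ildiz, Rawat and Oymak proved that gradient descent teaches a self-attention layer the priority order of its training tokens: the weights diverge along the solution $W^{\rm svm}$ of an SVM defined by a directed graph of the data. Their proof needs the log-loss, which makes the problem convex. We ask: *Which other losses learn the priority order?* The answer depends on two numbers. **(1) The tail exponent $q$ of the loss:** a sample whose label has probability $p$ enters the gradient with weight $p^{q+o(1)}$. **(2) The violation index $\Lambda$ of the graph:** this is the largest amount by which the SVM solution of a subgraph reverses an edge.

If $q\Lambda<1$, we prove that $W(\tau)=W^{\rm svm}\log\tau+O(\log\log\tau)$ from every initialization. This holds without convexity, at every constant step size, with momentum, and with arbitrarily reshuffled mini-batches. If $q\Lambda>1$, global convergence fails on a dataset built from edges of the same graph. For self-attention over $K$ orthonormal tokens, the critical exponent is exactly $1/(K-1)$.

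## 1 Introduction

An attention layer trained for next-token prediction must learn which tokens of its context matter. Li et al. (2024) described what a single layer learns under the log-loss. Each sample says that its label outranks the other tokens in its context, and these comparisons form *token-priority graphs* (TPGs). Their Theorem 2 shows that small-step gradient descent (GD) diverges along an SVM solution that separates the strongly connected components of these graphs. They call this *hard retrieval*. A finite part of the weights distributes attention within each component.

Their argument rests on convexity, which many useful losses lack. For example, the power losses $(1-p^q)/q$ are used against label noise (Zhang and Sabuncu, 2018), and objectives of this kind are studied for fine-tuning language models (G. Li et al., 2025). Li et al. (2024) ask when convergence is only local, and they leave nonconvex dynamics open. We address two questions:

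- *For which losses does training find the SVM solution from every initialization?*
- *Does the answer survive large steps, mini-batches and momentum, when the risk need not decrease?*

A heuristic suggests the answer. Suppose training neglects one sample. The weights then follow the SVM solution of the others at scale $\log\tau$, which can reverse the neglected comparison by $\Lambda\log\tau$. That sample pulls back with strength $\tau^{-q\Lambda}$, while the others move the weights at speed $1/\tau$. We prove that this comparison gives the exact threshold.

**Theorem 1 (informal).** *If $q\Lambda<1$, the attention weights satisfy*
$$W(\tau)=W^{\rm svm}\log\tau+O(\log\log\tau)$$
*for every initialization and step size. If $q\Lambda>1$, this fails on some dataset whose edges belong to the same TPGs.*

Our contributions are as follows.

1. We prove global convergence below the threshold (Section 3). The theorem of Li et al. is a special case with $q=0$. Our directional result also has a rate, and it needs neither small steps, full batches, nor linearly independent embeddings.
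2. We prove local convergence above the threshold, and show that the threshold is sharp for every graph and embedding (Section 4).
3. We classify the losses in our class. A loss works for every vocabulary exactly when $q=0$, and some bounded nonconvex losses have this property. For orthonormal tokens, $\Lambda$ is governed by the longest directed path in the TPGs.

## 2 Problem Setup

*Notation.* We write $[n]=\{1,\dots,n\}$. Inner products and norms of matrices are Frobenius, and $\Pi_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Next-token prediction problem.** The vocabulary has arbitrary embeddings $\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^d$. Sample $i\in[n]$ has a context in which token $x$ occurs $c_{ix}$ times, a query token $k_i$, and a label $y_i$ that occurs in the context. In a *self-attention dataset*, the query is the last token of the context. We also allow other queries, as in cross-attention.

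**Attention model.** For $W\in\mathbb R^{d\times d}$, the attention mass on token $x$ is
$$s_{ix}(W)=\frac{c_{ix}\exp(\mathbf e_x^\top W\mathbf e_{k_i})}{\sum_{x'}c_{ix'}\exp(\mathbf e_{x'}^\top W\mathbf e_{k_i})}.$$
The label probability is $p_i=s_{iy_i}$.

**Empirical risk minimization problem.** We minimize
$$\mathcal L(W)=\frac1n\sum_{i=1}^n\ell(p_i(W)).$$
The linear head assumed by Li et al. returns exactly $p_i$, so this includes their objective. Given $\eta>0$, $\beta\in[0,1)$, nonempty batches $B_\tau\subseteq[n]$ and $W(-1)=W(0)$, the algorithm is
$$W(\tau+1)=W(\tau)-\frac{\eta}{|B_\tau|}\sum_{i\in B_\tau}\nabla(\ell\circ p_i)(W(\tau))+\beta\big(W(\tau)-W(\tau-1)\big).\tag{Algo}$$
*Plain GD* means $B_\tau=[n]$ and $\beta=0$.

### 2.1 Token-priority Graphs

For each token $x\ne y_i$ in its context, sample $i$ contributes an edge $a=(y_i\to x)$ to the TPG of query $k_i$. Let $\mathcal G_i$ be the set of these edges, and let $\mathcal G$ be the disjoint union of the $\mathcal G_i$. Define
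$$A_a=(\mathbf e_{y_i}-\mathbf e_x)\mathbf e_{k_i}^\top,\qquad z_a(W)=\langle A_a,W\rangle,\qquad V_i(W)=\max\Big\{0,\ \max_{a\in\mathcal G_i}\big(-z_a(W)\big)\Big\}.$$
We call $z_a$ the *gap* of edge $a$ and $V_i$ the *violation* of sample $i$.

For $\mathcal H\subseteq\mathcal G$, let $\mathcal C(\mathcal H)=\{W:z_a(W)\ge0\text{ for all }a\in\mathcal H\}$. An edge of $\mathcal H$ is *tied* if its gap vanishes on this cone, and *strict* otherwise. Let $\mathcal S_{\rm fin}(\mathcal H)$ be the span of the matrices of the tied edges.

### 2.2 SVM Bias and the Violation Index

Define
$$W^{\rm svm}(\mathcal H)=\arg\min_W\|W\|\quad\text{s.t.}\quad z_a(W)\begin{cases}=0&a\text{ tied in }\mathcal H,\\ \ge1&a\text{ strict in }\mathcal H.\end{cases}\tag{Graph-SVM}$$
This is always feasible: add one witness from the cone for each strict edge, and rescale. We omit the argument when $\mathcal H=\mathcal G$.

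The matrices along a directed cycle sum to zero, so edges inside a strongly connected component are tied. Whenever the program of Li et al. is feasible, its solution shows that all other edges are strict. In that case our $W^{\rm svm}$ and $\mathcal S_{\rm fin}$ equal theirs. Their program is feasible for linearly independent embeddings (their Lemma 1).

**Definition 1 (Violation index).**
$$\Lambda=\max_{\mathcal H\subseteq\mathcal G}\ \max_{a\in\mathcal G}\ \big(-z_a(W^{\rm svm}(\mathcal H))\big).$$

We assume $\mathcal G\ne\emptyset$. The index is finite and nonnegative, and it does not depend on the multiplicities of tokens or samples.

**Lemma 1.** *Suppose the embeddings are orthonormal. Let $h$ be the largest number of edges on a simple directed path in a TPG. Then*
$$\frac{h-1}{2}\le\Lambda\le\min\{2h,\ K-1\}.$$

### 2.3 Technical Assumptions

The gradient of sample $i$ is its log-loss gradient multiplied by $\omega(p_i)$, where $\omega(p)=-p\,\ell'(p)$.

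**Assumption 1.** The weight $\omega$ is continuous, positive and bounded on $(0,1]$. The *tail exponent* $q=\lim_{p\downarrow0}\log\omega(p)/\log p$ exists in $[0,\infty)$.

| $\ell(p)$ | $\omega(p)$ | tail exponent |
|---|---|---|
| $-\log p$ | $1$ | $0$ |
| $-1/(1-\log p)$ | $(1-\log p)^{-2}$ | $0$ |
| $(1-p^q)/q$, $q>0$ | $p^q$ | $q$ |
| $-\log(p+c)$, $c>0$ | $p/(p+c)$ | $1$ |

The last three losses are bounded, so their risks are nonconvex unless constant.

**Assumption 2.** For some $N$, every sample appears in every $N$ consecutive batches.

This covers full batches and any reshuffling between epochs, whether random or adversarial. Both assumptions are in force throughout.

## 3 Global Convergence of Gradient Descent

Following Li et al., put $\tilde{\mathcal L}(W)=\lim_{R\to\infty}\mathcal L(W+RW^{\rm svm})$.

**Theorem 2.** *Suppose $q\Lambda<1$. For every $W(0)$, $\eta>0$ and $\beta\in[0,1)$, the iterates of (Algo) satisfy the following.*

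*(a) The label probabilities stay bounded away from zero, and $\Pi_{\mathcal S_{\rm fin}}W(\tau)$ is bounded.*

*(b) We have*
$$W(\tau)=W^{\rm svm}\log\tau+O(\log\log\tau).$$
*If $W^{\rm svm}=0$, then $\Pi_{\mathcal S_{\rm fin}^\perp}W(\tau)$ is constant.*

*(c) Suppose also that the algorithm is plain GD, $\nabla\mathcal L$ is $L$-Lipschitz, and $\eta<2/L$. Then every limit point of $\Pi_{\mathcal S_{\rm fin}}W(\tau)$ is a critical point of $\tilde{\mathcal L}$ on $\mathcal S_{\rm fin}$. If these critical points are isolated, the projection converges. For the log-loss, it converges to the unique minimizer $W^{\rm fin}$.*

When $W^{\rm svm}\neq0$, part (b) gives directional convergence at rate $O(\log\log\tau/\log\tau)$. The constants may depend on the data, loss, algorithm and initialization. For the log-loss, parts (b) and (c) contain Theorem 2 of Li et al. under the step-size condition used in its proof.

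Part (c) needs a restriction on $\eta$. Take orthonormal tokens, the log-loss, and the context $(1,2)$ once with each label. The gap evolves by $z\mapsto z-\eta\tanh(z/2)$, which has a two-cycle for $\eta>4$. Parts (a) and (b) show that such oscillations never disturb hard retrieval below the threshold.

The main task in the proof is to bound the violations without using the risk. For $q=0$ we construct a Lyapunov function from the edges. For $q>0$, an induction on the number of samples reduces the problem to runs in which some samples have bounded violation and all others remain badly violated. A rescaled limit of such runs cannot exist when $q\Lambda<1$. The details are in Appendix B.

## 4 Local Convergence and Sharpness

Say that a run *converges globally* if its direction tends to that of $W^{\rm svm}$ when $W^{\rm svm}\ne0$, and if it is bounded when $W^{\rm svm}=0$. Above the threshold, training can abandon samples and solve the SVM of those that remain.

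**Theorem 3.** *Let $S\subsetneq[n]$. Suppose $\mathcal G_S=\bigcup_{i\in S}\mathcal G_i$ has no tied edges, and that $U=W^{\rm svm}(\mathcal G_S)$ satisfies $qV_i(U)>1$ for all $i\notin S$. For every $\eta,\beta,N$ there are $\varepsilon,R_0>0$ with the following property. If $\|W(0)-RU\|<\varepsilon R$ for some $R\ge R_0$, then*
$$W(\tau)=U\log\tau+O(\log\log\tau),\qquad p_i(W(\tau))\to0\quad(i\notin S).$$

Such a run does not converge globally, since $U$ has a negative gap and $W^{\rm svm}$ has none. The next theorem needs no special initialization.

**Theorem 4.** *Fix embeddings and TPGs with $q\Lambda>1$. For every $W(0)$ and every $\eta>0$, there is a dataset, all of whose edges occur in these TPGs, on which plain GD does not converge globally.*

The contexts used in Theorem 4 need not contain their queries. The following thresholds hold within self-attention datasets.

**Corollary 1.** *Let $K\ge2$.*

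1. *For $K$ orthonormal embeddings and $q<1/(K-1)$, every run on every dataset converges globally.*
2. *For any $K$ linearly independent embeddings and $q>1/(K-1)$, there is a self-attention dataset of $K$ samples on which, for every $\eta,\beta,N$, global convergence fails on a nonempty open set of initializations.*
3. *A loss gives global convergence for all vocabularies, self-attention datasets and initializations if and only if $q=0$.*

For instance, replacing $-\log p$ by $-\log(p+c)$ destroys the global guarantee for every $c>0$ and $K\ge3$. The bounded loss $-1/(1-\log p)$ keeps it for every $K$.

**The critical case.** When $q\Lambda=1$, the graph and the loss do not determine the outcome. Take orthonormal tokens and $\ell(p)=1-p$. Let the context $(1,2)$ occur $n_1$ times with label 1 and $n_2$ times with label 2, where $n_1\ge n_2\ge1$. Then $q=\Lambda=1$ and $W^{\rm svm}=0$. Plain GD is stationary if $n_1=n_2$, and it diverges if $n_1>n_2$.

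**The condition $\omega(1)>0$.** This part of Assumption 1 cannot be dropped. Consider the focal loss $-(1-p)\log p$, which has $q=0$ and $\omega(p)\asymp1-p$ near $p=1$. Use orthonormal tokens and the self-attention samples $(1,3)\mapsto1$, $(1,2,4)\mapsto1$ and $(1,2,4)\mapsto2$.

Under plain GD from zero, tokens 1 and 2 keep equal scores for query 4. The gaps $z$ of $1\to3$ and $z'$ of $1\to4$ have increments $\asymp e^{-2z}$ and $\asymp e^{-z'}$. Hence $z\sim\frac12\log\tau$ and $z'\sim\log\tau$, whereas $W^{\rm svm}$ makes these gaps equal.

## 5 Related Work

The model, the TPGs and Graph-SVM are due to Li et al. (2024). They build on Tarzanagh et al. (2023), who proved global and local SVM convergence results for attention in binary classification. In that setting, Vasudeva et al. (2025) obtained rates and Sheen et al. (2024) treated separate key and query matrices, under conditions on the data. Huang et al. (2024) proved rates for next-token prediction with normalized GD and cross-entropy. They assume orthonormal tokens and orders in which no token lies between two others. Thrampoulidis (2024) proved a hard and soft decomposition for linear next-token models. None of these works gives a threshold over losses.

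The form of the expansion in Theorem 2(b) goes back to Soudry et al. (2018), who assume separable data, small steps, and a loss whose slope does not vanish on badly misclassified points. The split into tied and strict constraints follows Ji and Telgarsky (2019). For separable data, max-margin convergence is also known for SGD (Nacson et al., 2019), for momentum (Wang et al., 2022), and for logistic regression at any step size (Wu et al., 2023). Emmanouilidis et al. (2026) analyze large-step SGD with replacement and name reshuffling as an open direction. Our theorem allows cycles, so the data need not be separable and individual gradients need not vanish.

Several proof ideas come from other areas. Lemma 3 is a geometric form of the perceptron cycling argument (Block and Levin, 1970) and is related to invariant regions for toric differential inclusions (Craciun, 2019). Induction through smaller limit systems is used for reaction networks by Gopalkrishnan et al. (2014). The passage from weak to strong persistence is classical (Freedman and Moson, 1990). Lemma 9 is a fluid-limit argument in the style of Dai (1995). The change of variables that removes momentum is standard (Ghadimi et al., 2015).

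## 6 Discussion

Hard retrieval depends on whether a neglected sample can pull harder than the drift caused by the others. The product $q\Lambda$ decides this, and the step size, momentum and batch order play no role in the guarantee.

Some questions remain open. We do not treat sampling with replacement, general prediction heads, or losses that are flat at $p=1$. The local-convergence experiments of Li et al. use general heads and therefore lie outside our setting. For nonorthonormal embeddings, restricting to self-attention datasets might raise the threshold. We also do not know whether the finite component converges when the critical points of $\tilde{\mathcal L}$ are not isolated.

## A Auxiliary Results

The positive constants $c,C$ may change from line to line.

### A.1 Tied and Strict Edges

**Lemma 2.** *Let $\mathcal T$ be the set of tied edges of $\mathcal H$, and let $\Pi$ project onto $\mathcal S_{\rm fin}(\mathcal H)^\perp$.*

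*(i) Some linear combination of the $A_a$, $a\in\mathcal T$, with all coefficients positive, is zero.*

*(ii) If $b\ge0$ and $z_a(W)\ge-b$ on $\mathcal T$, then $\|W-\Pi W\|\le Cb$.*

*(iii) Let $J$ be a set of strict edges of $\mathcal H$. The tied edges of $\mathcal T\cup J$ are exactly $\mathcal T$. Moreover,*
$$U:=W^{\rm svm}(\mathcal T\cup J)=\sum_{a\in J}\lambda_a\Pi A_a,$$
*where $\lambda_a\ge0$ and $z_a(U)=1$ whenever $\lambda_a>0$. In particular, $\sum_a\lambda_a=\|U\|^2$.*

**Proof.** For $a\in\mathcal T$, Farkas' lemma writes $-A_a$ as a nonnegative combination of edge matrices of $\mathcal H$. Pairing with $W^{\rm svm}(\mathcal H)$ shows that only tied edges occur. Summing these identities proves (i).

By (i), the lower bounds in (ii) imply $|z_a(W)|\le Cb$ on $\mathcal T$. These gaps determine $W-\Pi W$ linearly, which proves (ii).

In (iii), the edges of $\mathcal T$ remain tied by (i), and $W^{\rm svm}(\mathcal H)$ shows that those of $J$ remain strict. The formula for $U$ is the KKT condition. ∎

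### A.2 Proof of Lemma 1

For orthonormal embeddings, (Graph-SVM) separates over queries. Fix $\mathcal H$ and a query $k$, and let $f(x)=\mathbf e_x^\top W^{\rm svm}(\mathcal H)\mathbf e_k$. Then $f$ is the minimum-norm vector with $f(y)=f(x)$ on tied edges $y\to x$ and $f(y)\ge f(x)+1$ on strict ones.

Suppose two consecutive sorted values of $f$ differ by more than 1. We can then slightly lower all values above this gap, or slightly raise all values below it, and remain feasible. Either all upper values are positive or all lower values are negative, so one of these moves reduces the norm. This is impossible. Thus $f$ has range at most $K-1$.

Let $\phi(x)$ be the largest number of strict edges on a directed walk of $\mathcal H$ starting at $x$. Erasing loops removes only tied edges, so $0\le\phi\le h$. Both $\phi$ and $\min(f,\phi)$ are feasible, and $|\min(f,\phi)|\le|f|$ coordinatewise. Uniqueness gives $f\le\phi\le h$. Reversing all edges gives $f\ge-h$, so $\Lambda\le2h$.

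Finally, take a simple path $x_0\to\dots\to x_h$, and let $\mathcal H$ consist of all its edges except the first. The minimizer has $f(x_0)=0$. Its values on $x_1,\dots,x_h$ are centered with unit spacing, so $f(x_1)=(h-1)/2$. This proves the lower bound. ∎

### A.3 A Norm Adapted to the Edges

**Lemma 3.** *For each finite $\mathcal B\subset\mathbb R^{d\times d}$ there is a symmetric compact convex set $P$, containing the unit ball, with the following property. If $u$ maximizes $\langle Y,\cdot\rangle$ over $P$, then for all $b\in\mathcal B$,*
$$\langle Y,b\rangle>0\ \Longrightarrow\ \langle u,b\rangle\ge1.$$

**Proof.** Call a subspace spanned by a subset of $\mathcal B$ a *flat*, including $\{0\}$. Choose $\delta>0$ such that $\operatorname{dist}(b,F)\ge\delta$ for every flat $F$ and every $b\in\mathcal B\setminus F$. Let $\bar b$ bound the norms in $\mathcal B$, and put $D=d^2$. Choose $0=r_0<\dots<r_D$ with
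$$\delta\sqrt{r_{j+1}^2-r_j^2}\ge1+\bar b\,r_j.$$
Define
$$\Phi_F(u)=\|\Pi_{F^\perp}u\|^2+r_{\dim F}^2,\qquad P=\{u:\Phi_F(u)\le r_D^2+1\text{ for all flats }F\}.$$
This set is symmetric, compact and convex, and it contains the unit ball.

All constraints are strict at zero. By the KKT conditions, $Y$ is therefore a nonnegative combination of the vectors $\Pi_{F^\perp}u$ over active flats $F$. If $\langle Y,b\rangle>0$, some active $F$ satisfies $\langle\Pi_{F^\perp}u,b\rangle>0$. In particular, $b\notin F$. Let $j=\dim F$.

The inequality $\Phi_F(u)\ge\Phi_{\{0\}}(u)$ gives $\|\Pi_Fu\|\le r_j$. The inequality $\Phi_F(u)\ge\Phi_{F+\mathbb Rb}(u)$ gives
$$\frac{\langle\Pi_{F^\perp}u,b\rangle^2}{\operatorname{dist}(b,F)^2}\ge r_{j+1}^2-r_j^2.$$
Hence $\langle u,b\rangle\ge\delta\sqrt{r_{j+1}^2-r_j^2}-\bar b\,r_j\ge1$. ∎

We write $\|\cdot\|_P$ for the norm with unit ball $P$.

### A.4 Reduction to Processes

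We now isolate the properties of the algorithm that the proofs use.

**Definition 2 (Process).** Fix constants $M$ and $(C_\epsilon)_{\epsilon>0}$. Let $I\subseteq[n]$, let $\mathcal H_i\subseteq\mathcal G_i$ for $i\in I$, and put $\mathcal H=\bigcup_{i\in I}\mathcal H_i$. Compute $V_i$ using only $\mathcal H_i$. A *process on $(I,\mathcal H)$* consists of sequences $w_t$ and $g_a(t)$, for $t\ge0$, such that
$$w_{t+1}=w_t+\sum_{a\in\mathcal H}g_a(t)A_a,\qquad0<g_a(t)\le M,\tag{1}$$
and, for all $a\in\mathcal H_i$ and $\epsilon>0$,
$$\big|\log g_a(t)+z_a(w_t)+(1+q)V_i(w_t)\big|\le C_\epsilon+\epsilon V_i(w_t).\tag{2}$$

Write $V_S=\max_{i\in S}V_i$, with $V_\emptyset=0$. Time shifts of processes are processes. Steps are uniformly bounded, so (2) also holds with $w_{t+1}$ in place of $w_t$, after enlarging the constants. Since $z_a+V_i\ge0$, for each $0<q'<q$ we have
$$g_a(t)\le Ce^{-q'V_i(w_t)}\qquad(a\in\mathcal H_i).\tag{3}$$

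**Lemma 4.** *Every run of (Algo) yields a process on $([n],\mathcal G)$ with $w_0=W(0)$ and $\|W(\tau)-w_{\lfloor\tau/N\rfloor}\|\le C$. All constants are independent of $W(0)$.*

**Proof.** Let $x$ denote the endpoint of the edge $a=(y_i\to x)$. Direct computation gives
$$-\nabla(\ell\circ p_i)=\sum_{a\in\mathcal G_i}\omega(p_i)s_{ix}A_a,\qquad\frac1{p_i}=1+\sum_{a\in\mathcal G_i}\frac{c_{ix}}{c_{iy_i}}e^{-z_a},\qquad s_{ix}=\frac{c_{ix}}{c_{iy_i}}p_ie^{-z_a}.\tag{4}$$
Thus $p_i\asymp e^{-V_i}$. By Assumption 1, for each $\epsilon>0$ the function $|\log\omega(p)-q\log p|-\epsilon|\log p|$ is bounded above. So $\omega(p_i)s_{ix}$ satisfies a bound of the form (2) at every $W$.

The gradients are uniformly bounded. Since $\beta<1$, the steps of (Algo) are uniformly bounded too. Set
$$\widehat W(\tau)=\frac{W(\tau)-\beta W(\tau-1)}{1-\beta},\qquad w_t=\widehat W(tN).$$
Then $\widehat W(\tau)-W(\tau)$ is bounded, and (1) holds with
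$$g_a(t)=\frac{\eta}{1-\beta}\sum_{\substack{tN\le\tau<(t+1)N\\ i\in B_\tau}}\frac{\omega(p_i(W(\tau)))\,s_{ix}(W(\tau))}{|B_\tau|}.$$
This sum has between 1 and $N$ terms. Each is evaluated within bounded distance of $w_t$. Since $z_a$ and $V_i$ are Lipschitz, (2) follows. ∎

## B Global Convergence of Gradient Descent

### B.1 Bounded Violations Imply SVM Convergence

**Lemma 5.** *Let $\mathcal E$ be the set of strict edges of $\mathcal H$. Let $U=W^{\rm svm}(\mathcal H)$, and let $\Pi$ be as in Lemma 2. Suppose that for $0\le t<T$ and $a\in\mathcal E$,*
$$x_{t+1}=x_t+\sum_{a\in\mathcal E}g_a(t)\Pi A_a,\qquad\kappa^{-1}\le g_a(t)e^{\langle\Pi A_a,x_{t+1}\rangle}\le\kappa.$$
*Then for every real $t_0\ge1$ and every $0\le t\le T$,*
$$\|x_t-U\log(t+t_0)\|\le C\big(1+\|x_0-U\log t_0\|+\log\log(t+3)\big),$$
*where $C$ depends only on $\mathcal H$ and $\kappa$.*

**Proof.** Write $\bar A_a=\Pi A_a$ and $U=\sum_a\lambda_a\bar A_a$ as in Lemma 2. Apply Lemma 3 to $\{\pm\bar A_a:a\in\mathcal E\}$. Put
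$$r_t=x_t-U\log(t+t_0),\qquad\mu_t=\|r_t\|_P.$$
Fix $\bar\mu\ge1$ with $e^{\bar\mu}\ge2\kappa\lambda_a$ for all $a$.

Suppose $\mu:=\mu_{t+1}\ge\bar\mu$. Let $Y$ be a subgradient of $\|\cdot\|_P$ at $r_{t+1}$. Then $\|Y\|\le1$, and $r_{t+1}/\mu$ maximizes $\langle Y,\cdot\rangle$ over $P$. Put $s=t+1+t_0$ and $\delta=\log\frac{s}{s-1}\le2/s$. By convexity,
$$\mu_{t+1}-\mu_t\le\sum_{a\in\mathcal E}(g_a(t)-\delta\lambda_a)\langle Y,\bar A_a\rangle.$$
There are three kinds of nonzero terms.

- If $\langle Y,\bar A_a\rangle>0$, Lemma 3 gives $\langle\bar A_a,x_{t+1}\rangle\ge\log s+\mu$. The term is at most $Ce^{-\mu}/s$.
- If $\langle Y,\bar A_a\rangle<0$ and $\lambda_a=0$, the term is negative.
- If $\langle Y,\bar A_a\rangle<0$ and $\lambda_a>0$, then $z_a(U)=1$, so Lemma 3 gives $\langle\bar A_a,x_{t+1}\rangle\le\log s-\mu$. Hence $g_a(t)\ge e^\mu/(\kappa s)\ge\delta\lambda_a$, and the term is nonpositive.

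Therefore
$$e^{\mu_{t+1}}-e^{\mu_t}\le e^{\mu_{t+1}}(\mu_{t+1}-\mu_t)\le\frac{C}{t+2}$$
whenever $\mu_{t+1}\ge\bar\mu$. Induction gives $e^{\mu_t}\le e^{\max(\mu_0,\bar\mu)}+C\log(t+1)$. Taking logarithms and using equivalence of norms completes the proof. ∎

**Lemma 6.** *If $V_{[n]}(w_t)$ is bounded along the process of a run, then that run satisfies Theorem 2(a) and (b).*

**Proof.** Part (a) follows from $p_i\asymp e^{-V_i}$ and Lemma 2(ii). Put $x_t=\Pi w_t$, where $\Pi$ projects onto $\mathcal S_{\rm fin}^\perp$. The difference $z_a(w_t)-\langle\Pi A_a,x_{t+1}\rangle$ is bounded. By (2), Lemma 5 applies with $t_0=1$ and one $\kappa$ for all $T$. Lemma 4 transfers the expansion to $W(\tau)$.

If $W^{\rm svm}=0$, all edges are tied. Every gradient then lies in $\mathcal S_{\rm fin}$, so $\Pi W(\tau)$ is constant. ∎

### B.2 Bounded Violations When $q=0$

**Lemma 7.** *If $q=0$, every process on $([n],\mathcal G)$ has bounded violations.*

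**Proof.** Apply Lemma 3 to the set of all $\pm A_a$ and all differences $A_a-A_{a'}$. Let $\mathcal C=\mathcal C(\mathcal G)$, and define the sublinear function
$$\mu(w)=\min_{Z\in\mathcal C}\|w-Z\|_P.$$
We have $V_i\le C_0\mu$ for some $C_0>0$, so it suffices to bound $\mu(w_t)$.

Suppose $\mu:=\mu(w_{t+1})>0$. Write $w_{t+1}=Z+\mu u$ with $Z\in\mathcal C$ and $u\in P$. Let $Y$ be a subgradient of $\mu(\cdot)$ at $w_{t+1}$. By sublinearity, $\langle Y,\cdot\rangle\le\mu(\cdot)$, with equality at $w_{t+1}$. Thus $\langle Y,\cdot\rangle$ is at most 0 on $\mathcal C$ and at most 1 on $P$, and
$$\langle Y,Z\rangle=0,\qquad\langle Y,u\rangle=1,\qquad c\le\|Y\|\le1.$$

By Farkas' lemma and Carathéodory's theorem, $-Y=\sum_{a\in J}\lambda_aA_a$ with positive coefficients and linearly independent matrices. There are finitely many possible sets $J$, so $\sum_a\lambda_a\le C\|Y\|$. Pairing with $Z$ gives $z_a(Z)=0$ on $J$. Pairing with $Y$ gives an edge $a\in J$ with $\langle Y,A_a\rangle\le-c$. For this edge, Lemma 3 gives $z_a(w_{t+1})\le-\mu$.

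Let $i$ be the sample containing $a$. Let $a'\in\mathcal G_i$ have the smallest gap at $w_{t+1}$, so that this gap equals $-V_i(w_{t+1})$. If $\langle Y,A_{a'}-A_a\rangle>0$, Lemma 3 would give
$$z_{a'}(w_{t+1})-z_a(w_{t+1})\ge z_{a'}(Z)+\mu>0,$$
which is impossible. Hence $\langle Y,A_{a'}\rangle\le-c$. Using (2) at $w_{t+1}$ with $\epsilon=1/(2C_0)$, we also get $g_{a'}(t)\ge ce^{-\mu/2}$.

Every edge $b$ with $\langle Y,A_b\rangle>0$ has $z_b(w_{t+1})\ge\mu$. By (2) with $\epsilon=1$, it has $g_b(t)\le Ce^{-\mu}$. Consequently,
$$\mu(w_{t+1})-\mu(w_t)\le\sum_bg_b(t)\langle Y,A_b\rangle\le Ce^{-\mu}-ce^{-\mu/2}.$$
This is negative when $\mu$ exceeds a constant $\bar\mu$. Thus $\mu(w_t)\le\max\{\mu(w_0),\bar\mu\}$ for all $t$. ∎

### B.3 Bounded Violations When $q>0$

Throughout this subsection, $q>0$ and $q\Lambda<1$. All processes share the constants of Definition 2.

**Lemma 8 (Limit processes).** *Every sequence of processes $w^j$ on $(I,\mathcal H)$ has a subsequence along which each $V_i(w_0^j)$ converges in $[0,\infty]$ and the following holds. Let $I'$ be the set of samples with finite limit. There is a process $w$ with sample set $I'$ such that*
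$$V_i(w_t^j)\to V_i(w_t)\qquad(i\in I',\ t\ge0).$$

**Proof.** By a diagonal argument, assume that each $z_a(w_0^j)$ converges in $[-\infty,\infty]$ and each $g_a^j(t)$ converges to some $g_a(t)$. For $i\in I'$, let $\mathcal H_i'$ consist of the edges of $\mathcal H_i$ with finite limiting gap. The other gaps of these samples tend to $+\infty$.

The range of a linear map is closed. Hence some $w_0$ realizes the limiting gaps on $\mathcal H'=\bigcup_{i\in I'}\mathcal H_i'$. Define $w_t$ by the recursion in (1) on $\mathcal H'$.

Since steps are bounded, a gap or violation that diverges at time zero also diverges at each fixed time. Thus $g_a(t)=0$ outside $\mathcal H'$: use (3) for samples outside $I'$, and (2) for samples in $I'$. It follows that $w_t^j-w_0^j\to w_t-w_0$. The gaps on $\mathcal H'$ and the violations on $I'$ therefore converge. Inequality (2) passes to the limit, and it also shows that $g_a(t)>0$ on $\mathcal H'$. ∎

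The next lemma is the only place where the inequality $q\Lambda<1$ is used.

**Lemma 9.** *Let $S\subsetneq I$. There is no sequence of processes $w^j$ on $(I,\mathcal H)$ with*
$$\sup_{j,t}V_S(w_t^j)<\infty\qquad\text{and}\qquad v_j:=\inf_{t\ge0}\ \min_{i\in I\setminus S}V_i(w_t^j)\to\infty.$$

**Proof.** Suppose there is such a sequence. Keep the numbers $v_j$, and shift time so that $\min_{i\in I\setminus S}V_i(w_0^j)\le v_j+1$.

Let $\mathcal T$ and $\mathcal E$ be the tied and strict edges of $\bigcup_{i\in S}\mathcal H_i$. Let $\Pi$ project orthogonally to the matrices of $\mathcal T$. Let $\mathcal D$ be the set of edges of the other samples, which is nonempty. By Lemma 2(ii), $w_t^j-\Pi w_t^j$ is uniformly bounded.

**Step 1: Rescaling.** Define the clock
$$\sigma_t^j=\frac1{v_j}\sum_{t'<t}\ \sum_{a\in\mathcal E\cup\mathcal D}g_a^j(t').$$
Its increments are positive and $O(1/v_j)$. For fixed $j$ it diverges. Otherwise $\Pi w_t^j$ would converge, $w_t^j$ would be bounded, and (2) would bound the increments below.

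For $a\in\mathcal E\cup\mathcal D$, put $\alpha_a^j(\sigma_t^j)=v_j^{-1}\sum_{t'<t}g_a^j(t')$ and interpolate linearly. These functions are nondecreasing and 1-Lipschitz, and their sum is $\sigma$. Along a subsequence they converge locally uniformly to functions $\alpha_a$ with the same properties.

We may also assume that each $z_a(w_0^j)/v_j$ converges in $[-\infty,\infty]$. Replacing $w_0^j$ by $\Pi w_0^j$ does not change these limits. By closedness of linear ranges, some $u_0=\Pi u_0$ realizes all the finite ones. Set
$$u(\sigma)=u_0+\sum_{a\in\mathcal E\cup\mathcal D}\alpha_a(\sigma)\Pi A_a.$$
Put $\zeta_a(\sigma)=z_a(u(\sigma))$ if the limit for $a$ is finite. Otherwise let $\zeta_a$ be constantly equal to that infinite limit. By (1),
$$\sigma_{t_j}^j\to\sigma\quad\Longrightarrow\quad z_a(w_{t_j}^j)/v_j\to\zeta_a(\sigma).$$
Every $\sigma\ge0$ is such a limit. For $i\in I\setminus S$, the rescaled violations accordingly tend to
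$$\nu_i(\sigma)=\max_{a\in\mathcal H_i}(-\zeta_a(\sigma))\in[1,\infty].$$
Each $\nu_i$ is Lipschitz or identically infinite. Their minimum $\nu$ has $\nu(0)=1$, so it is Lipschitz.

**Step 2: Which edges move the limit.** By (2) and (3), along the same times the quantity $-v_j^{-1}\log g_a^j(t_j)$ tends to $\rho_a(\sigma)$, where
$$\rho_a=\begin{cases}\zeta_a&a\in\mathcal E,\\ q\nu_i+(\zeta_a+\nu_i)&a\in\mathcal H_i,\ i\in I\setminus S.\end{cases}$$
The second expression is read as $+\infty$ when $\nu_i=\infty$. Each $\rho_a$ is Lipschitz or identically $+\infty$. Their minimum is the Lipschitz function
$$\theta=\min\Big\{\min_{a\in\mathcal E}\zeta_a,\ q\nu\Big\}.$$

Suppose $\rho_a(\sigma)>\rho_{a'}(\sigma)=\theta(\sigma)$. By continuity, $g_a^j/g_{a'}^j\to0$ uniformly for clock values near $\sigma$. This ratio bounds the slope of $\alpha_a^j$, so $\alpha_a$ is constant near $\sigma$.

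Now fix $\sigma>0$ at which all the finite functions above are differentiable. Almost every $\sigma$ qualifies. Put
$$J=\{a\in\mathcal E:\rho_a=\theta\},\qquad J'=\{a\in\mathcal D:\rho_a=\theta\}.$$
Only these edges can have $\dot\alpha_a>0$. If $a\in J'$ belongs to sample $i$, then $\theta\le q\nu\le q\nu_i\le\rho_a=\theta$ at $\sigma$. So the nonnegative functions $q\nu_i-\theta$ and $\zeta_a+\nu_i$ vanish there. For $a\in J$, the nonnegative function $\zeta_a-\theta$ vanishes there. Their derivatives must also vanish, which gives
$$(\zeta_a,\dot\zeta_a)=(\theta,\dot\theta)\quad(a\in J),\qquad(\zeta_a,\dot\zeta_a)=-\frac1q(\theta,\dot\theta)\quad(a\in J').\tag{5}$$

**Step 3: Comparison with the SVM of a subgraph.** Let $\pi=\sum_{a\in J'}\dot\alpha_a$, so that $\sum_{a\in J}\dot\alpha_a=1-\pi$. Put
$$\chi=1-\pi-\pi/q,\qquad\gamma=1/q-\Lambda>0.$$
Pair $\dot u=\sum_a\dot\alpha_a\Pi A_a$ with $\dot u$ and with $u$. By (5),
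$$\|\dot u\|^2=\chi\dot\theta,\qquad\langle\dot u,u\rangle=\chi\theta.\tag{6}$$
Let $U=W^{\rm svm}(\mathcal T\cup J)$. Its gaps are at least 1 on $J$ and at least $-\Lambda$ on every edge. Lemma 2(iii) and (5) give
$$\dot\theta\,\|U\|^2=\langle\dot u,U\rangle\ge1-\pi-\Lambda\pi=\chi+\gamma\pi.\tag{7}$$
Consider the nonnegative Lipschitz function $\Delta=q\nu-\theta$.

*Case 1: $\dot\theta>0$.* By (6) and (7),
$$\|\dot u-\dot\theta U\|^2=\dot\theta\big(\chi-\langle\dot u,U\rangle\big)\le-\gamma\pi\dot\theta.$$
Hence $\pi=0$ and $\dot u=\dot\theta U$. Now (7) gives $\dot\theta\|U\|^2\ge1$. There are finitely many possible matrices $U$, so $\dot\theta\ge c$.

Choose $i$ and $a\in\mathcal H_i$ with $\nu=\nu_i=-\zeta_a$ at $\sigma$. As in Step 2, their derivatives agree. Thus $\dot\nu=-\dot\theta z_a(U)\le\Lambda\dot\theta$, and
$$\dot\Delta\le-(1-q\Lambda)c<0.$$

*Case 2: $\dot\theta\le0$.* By (7), $\pi\ge1/(1+\Lambda)$ and $\chi\le-\gamma\pi$. In particular $J'\neq\emptyset$, so $\theta=q\nu\ge q$ and $\Delta=\dot\Delta=0$. By (6),
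$$\langle\dot u,u\rangle\le-\frac{q\gamma}{1+\Lambda}.\tag{8}$$

The two cases show that $\Delta$ is nonincreasing and that Case 1 holds only on a set of finite measure. So Case 2 occurs at some time, after which $\Delta$ is identically zero. From then on, (8) holds almost everywhere. Integrating it makes $\|u\|^2$ negative, a contradiction. ∎

**Lemma 10.** *For each $m$ there is a finite $b_m$ such that every process with $|I|\le m$ satisfies $\limsup_tV_I(w_t)<b_m$.*

**Proof.** We use induction, starting with $b_0=1$. Assume the claim for $m-1$.

**Step 1: There is $b$ such that every process with $|I|\le m$ has $\liminf_tV_I(w_t)<b$.**

Suppose not. After shifting time and taking a subsequence, there are processes $w^j$ on a common $(I,\mathcal H)$ with $\inf_tV_I(w_t^j)\to\infty$. Choose $S\subseteq I$ maximal under inclusion such that
$$\liminf_j\ \inf_tV_S(w_t^j)<\infty.$$
The empty set has this property and $I$ does not, so $S\subsetneq I$. Maximality gives:

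$(*)$ Along any subsequence and any times $t_j$ at which $V_S(w_{t_j}^j)$ is bounded, $V_i(w_{t_j}^j)\to\infty$ for every $i\in I\setminus S$.

Choose such a subsequence and such times, and apply Lemma 8 from those times. The limit process has sample set $S$. By induction, it reaches $V_S<b_{m-1}$. After a further time shift, we may therefore assume that $V_S(w_0^j)<b_{m-1}$ for all $j$ in the subsequence.

We claim that $\limsup_j\sup_tV_S(w_t^j)<\infty$. Otherwise, along a subsequence, $V_S(w_{T_j}^j)\to\infty$ for some times $T_j$. Let $t_j<T_j$ be the last earlier time with $V_S<b_{m-1}$. Bounded steps imply $T_j-t_j\to\infty$. By $(*)$, a limit process started from $t_j$ has sample set $S$. It satisfies $V_S\ge b_{m-1}$ at every time $t\ge1$, contrary to the induction hypothesis.

Thus $V_S$ is uniformly bounded for all large $j$. By $(*)$, $\inf_t\min_{i\in I\setminus S}V_i(w_t^j)\to\infty$. This contradicts Lemma 9.

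**Step 2: The upper limit is uniformly bounded.**

Otherwise there are processes on a common $(I,\mathcal H)$, with $|I|\le m$ and $\limsup_tV_I(w_t^j)>j$. By Step 1, each visits $\{V_I<b\}$ and later has $V_I>j$, say at time $T_j$. For $j>b$, let $t_j$ be its last visit before $T_j$. Again $T_j-t_j\to\infty$. A limit process started from $t_j$ has sample set $I$ and satisfies $V_I\ge b$ for all $t\ge1$. This contradicts Step 1. ∎

### B.4 Proof of Theorem 2

Lemma 7 for $q=0$, and Lemma 10 for $q>0$, bound the violations of the process in Lemma 4. Lemma 6 then proves (a) and (b).

For (c), the descent inequality gives
$$\mathcal L(W(\tau+1))\le\mathcal L(W(\tau))-\eta(1-\eta L/2)\|\nabla\mathcal L(W(\tau))\|^2.$$
Since $\mathcal L\ge\ell(1)$, the gradients tend to zero.

By (4), $\nabla\mathcal L$ is a continuous function of $(e^{-z_a})_a\in[0,\infty)^{\mathcal G}$. Setting the coordinates of strict edges to zero turns $\mathcal L$ into $\tilde{\mathcal L}$ and $\nabla\mathcal L$ into $\nabla\tilde{\mathcal L}$. Those coordinates tend to zero by (b), and the others depend only on $\Pi_{\mathcal S_{\rm fin}}W$. Hence every limit point of this projection is critical for $\tilde{\mathcal L}$.

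The projected sequence is bounded and its steps vanish, so its set of limit points is nonempty and connected. If the critical points are isolated, this set is a single point.

For the log-loss, the second derivative of $-\log p_i$ in a direction $Z$ is the variance of $\mathbf e_x^\top Z\mathbf e_{k_i}$ under the attention distribution. After strict edges are deleted, these variances all vanish only if every tied gap of $Z$ is zero. Thus $\tilde{\mathcal L}$ is strictly convex on $\mathcal S_{\rm fin}$, and its critical point is its unique minimizer. ∎

## C Local Convergence and Sharpness

### C.1 Proof of Theorem 3

Take the process of Lemma 4, and put
$$\xi_t=\sum_{a\notin\mathcal G_S}g_a(t)A_a,\qquad x_t=w_t-\sum_{t'<t}\xi_{t'},\qquad t_0=e^R.$$
Choose $0<q'<q$ and $\delta>0$ with $q'V_i(U)\ge1+2\delta$ for all $i\notin S$. We prove by induction on $T$ that
$$\sum_{t<T}\|\xi_t\|\le1\qquad\text{and}\qquad V_S(w_t)=0\quad(t<T).\tag{9}$$
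This is vacuous for $T=0$. Assume it for $T$.

For $t<T$, the difference $x_{t+1}-w_t$ is uniformly bounded. By (2), Lemma 5 applies to $x_t$ with $\mathcal H=\mathcal G_S$, with $\Pi$ the identity, and with $\kappa$ independent of $R$ and $T$. Therefore
$$\|w_t-U\log(t+t_0)\|\le C\big(1+\varepsilon R+\log\log(t+3)\big)\qquad(t\le T).\tag{10}$$
Choose $\varepsilon$ small and $R_0$ large. The right side is then at most any prescribed positive multiple of $\log(t+t_0)$, uniformly in $t$ and $R\ge R_0$.

All gaps of $U$ on $\mathcal G_S$ are at least 1, and each $V_i$ is Lipschitz and positively homogeneous. So for $t\le T$,
$$V_S(w_t)=0,\qquad q'V_i(w_t)\ge(1+\delta)\log(t+t_0)\quad(i\notin S).$$
By (3),
$$\sum_{t\le T}\|\xi_t\|\le C\sum_{t\ge0}(t+e^{R_0})^{-1-\delta}\le1$$
once $R_0$ is large enough. None of these choices depends on $T$, so (9) holds for $T+1$.

Hence (10) holds at all times, which gives the expansion. For $i\notin S$, the violation diverges, so $p_i\to0$. ∎

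This proof uses two-sided bounds on $g_a$ only for $a\in\mathcal G_S$. For the other edges it uses only upper bounds.

### C.2 Proof of Theorem 4

**Lemma 11.** *If $\Lambda>0$, there are $J\subseteq\mathcal G$ with linearly independent edge matrices and $b\in\mathcal G$ such that $z_b(W^{\rm svm}(J))=-\Lambda$.*

**Proof.** Let $(\mathcal H,b)$ attain the maximum in Definition 1. For a linearly independent edge set $J$, define
$$Q_J=\Big\{W=\sum_{a\in J}\lambda_aA_a:\ \lambda_a\ge0,\ z_a(W)\le1\text{ for all }a\in J\Big\}.$$
On this set, $\|W\|^2\le\sum_a\lambda_a\le C\|W\|$. So $Q_J$ is a polytope.

By Lemma 2(i), every element of $\mathcal S_{\rm fin}(\mathcal H)$ is a nonnegative combination of tied edge matrices. With Lemma 2(iii), this writes $W^{\rm svm}(\mathcal H)$ as a nonnegative combination of edge matrices on which its gap is 0 or 1. By Carathéodory's theorem, it belongs to some $Q_J$.

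Choose $J$ minimal under inclusion among the independent sets with $\min_{Q_J}z_b\le-\Lambda$. Let $W$ be a vertex attaining this minimum. Minimality forces all its coefficients $\lambda_a$ to be positive. A vertex has at least $|J|$ active constraints, so $z_a(W)=1$ for every $a\in J$.

By Lemma 2(i), an independent set has no tied edges. The KKT conditions now give $W=W^{\rm svm}(J)$. Finally, Definition 1 turns $z_b(W)\le-\Lambda$ into equality. ∎

**Proof of Theorem 4.** Take $J$ and $b$ from Lemma 11, and let $U=W^{\rm svm}(J)$. Represent an edge $y\to x$ of query $k$ by the sample with context $(y,x)$, query $k$ and label $y$. Let $D$ contain one such sample for each edge of $J$. Let $D_m$ consist of $m$ copies of $D$ and one sample for $b$.

If plain GD on $D$ does not converge globally, we are done. Otherwise all its gaps are eventually positive. Lemma 6 then gives $W(\tau)=U\log\tau+O(\log\log\tau)$ on $D$.

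Merge the identical samples of $D_m$. Each sample of $J$ has weight in $[1/(|J|+1),\,1/|J|]$, and the remaining sample has weight at most 1. That sample has violation $\Lambda$ at $U$, and $q\Lambda>1$. By the observation ending Section C.1, Theorem 3 applies to $D_m$ with $\varepsilon$ and $R_0$ independent of $m$.

Choose $\tau_1$ such that $R=\log\tau_1\ge R_0$ and the run on $D$ satisfies $\|W(\tau_1)-RU\|<\varepsilon R$. As $m\to\infty$, the gradient on $D_m$ converges uniformly to the gradient on $D$. So the same strict inequality holds for the run on $D_m$ when $m$ is large. Theorem 3, applied from time $\tau_1$, shows that this run does not converge globally. ∎

### C.3 Proof of Corollary 1

Part 1 follows from Lemma 1 and Theorem 2.

For part 2, let $S$ consist of the self-attention samples $(j,j+1,\dots,K)\mapsto j$ for $1\le j<K$. Their TPG is acyclic and the embeddings are independent, so all its edges are strict. Thus $U=W^{\rm svm}(\mathcal G_S)$ has gap at least 1 on each edge $j\to j+1$.

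Add the sample $(1,K)\mapsto K$. Summing those gaps shows that its violation at $U$ is at least $K-1$. Since $q(K-1)>1$, Theorem 3 applies.

For part 3, Theorem 2 covers every dataset when $q=0$. When $q>0$, apply part 2 with $K>1+1/q$. ∎
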